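# Beyond Signed Factors: The Price of Positivity in Separable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable regression models are easier to read when their univariate factors are positive. Tensor Separation Learning (TSL) imposes this constraint and recovers signs by subtracting one positive product from another. We ask how many additional products the constraint costs. For a single signed product of $p$ independent features, we determine the optimal error exactly: the relative squared error with $N$ positive products is the probability that $p$ independent coins show at least $N$ heads. The coins are fair for parity, so the threshold there is $N=p/2$. A sum of $r$ signed products always has an exact representation with $(p-1)r+2$ positive products, and this count is optimal. Some targets that need this many can be approximated arbitrarily well with $p+r$. When the factors are orthonormal and balanced in sign, however, order $pr$ products are needed to explain any fixed fraction of the signal. The lower bounds allow coefficients of any size.

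## 1 Introduction

An interpretable model should have few components, and each component should be easy to read. These goals can conflict. In a product $\prod_j a_j(x_j)$ of signed factors, the direction of one feature's effect depends on the signs of all the other factors. Positive factors have no such ambiguity, but more products may be needed.

Liu and Hiabu (2026) choose positivity. Their TSL model with $R$ stages is

$$
\hat m(\mathbf x)=\sum_{\ell=1}^{R}\Big(\lambda_+^{(\ell)}\prod_{j=1}^p \hat m^{(\ell)}_{+,j}(x_j)-\lambda_-^{(\ell)}\prod_{j=1}^p \hat m^{(\ell)}_{-,j}(x_j)\Big),\qquad \hat m^{(\ell)}_{\pm,j}>0 .
$$

It belongs to $\mathcal F_{2R}$, where

$$
\mathcal F_N=\Big\{\sum_{\ell=1}^N\lambda_\ell\prod_{j=1}^p g_{\ell j}(x_j)\ :\ \lambda_\ell\in\mathbb R,\ \ g_{\ell j}>0\text{ bounded and measurable}\Big\}.
$$

They prove a greedy approximation bound and compare positive and signed models empirically at matched rank. We study the representational question behind that comparison: *if a target is a sum of $r$ signed products, how well can $N$ positive products fit it?* Splitting every factor into its positive and negative parts uses $2^pr$ products. The true worst-case cost turns out to be linear in $p$.

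We make three contributions:

- **An Exact Error Formula**: The best $N$-term error for one signed product is a Poisson–binomial tail, for every $N$ and in every $L^s$ with $1\le s<\infty$ (Theorem 5.1).
- **Exact Representation**: The worst-case count is $(p-1)r+2$ (Proposition 5.2). Shortest representations can have essentially arbitrary factor curves (Corollary 5.3), and the count can fall to $p+r$ once any error is allowed (Proposition 5.4).
- **An Eckart–Young Theorem for Positive Products**: For orthonormal, sign-balanced factors no such saving occurs. Each component costs order $p$ positive products, however many components there are (Theorem 5.5).

## 2 Related Work

### 2.1 Separable and Nonnegative Decompositions

Beylkin, Garcke and Mohlenkamp (2009) use sums of signed products for regression. Nonnegative tensor decomposition constrains both factors and coefficients (Lim and Comon, 2009; Wang and Yuan, 2026), and the resulting rank can be far larger than the ordinary rank (Alexeev, Forbes and Tsimerman, 2011). Such separations use the absence of cancellation. In $\mathcal F_N$ cancellation is unrestricted, and near-optimal coefficients may diverge, as they do for signed tensors (de Silva and Lim, 2008).

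### 2.2 Exact Identities among Product Tensors

Kruskal's theorem (1977) and the splitting theorem of Lovitz and Petrov (2023) limit how short a linear relation among product tensors can be. Derksen (2013) shows that Kruskal's inequality is sharp. Proposition 5.2 is close to this work. If the factors are centered and linearly independent in every coordinate, its lower bound also follows from the splitting theorem, and our constructions are in the spirit of Derksen's. Our proof requires independence in only two coordinates. It adds up ranks of unfoldings, as in Nisan (1991).

These exact results do not bound approximation error. The robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan (2014) concerns bounded decompositions and small errors. Theorems 5.1 and 5.5 cover unbounded decompositions and errors of every size.

### 2.3 Sign Representation of Parity

On a Boolean cube, a positive product is an exponential $c\,e^{\langle w,x\rangle}$. The closest precedent for Theorem 5.1 is by Basu, Bhatnagar, Gopalan and Lipton (2008): a polynomial with the sign of parity on $\{1,2\}^p$ needs $p+1$ monomials, and that many suffice. Applied on subcubes, their argument bounds the mean squared error of $N\le p$ terms below by $2^{-N}$. We borrow their idea of cancelling one term per variable. Combined with convexity, it gives the exact error, which stays near one until $N$ approaches $p/2$. We know of no earlier counterpart to Theorem 5.5.

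## 3 Limitations of the Greedy Guarantee

The existing theory for TSL uses the orthogonal greedy algorithm (OGA) over the dictionary $\mathcal D_p^+$ of unit-norm products of nonnegative step functions. OGA selects an atom with the largest absolute correlation with the residual, and then projects the target onto all selected atoms. Its error after $N$ steps is at most $2\|f\|_{\mathcal V_1}/\sqrt N$, where $\|f\|_{\mathcal V_1}$ is the infimum of $\sum|\lambda_\ell|$ over expansions of $f$ in the dictionary (Barron et al., 2008). This approach cannot answer our question, even for one product.

**Proposition 3.1.** *Let $f(\mathbf x)=\prod_{j=1}^p a(x_j)$ on $[0,1]^p$ with Lebesgue measure, where $a=1$ on $[0,\frac12)$ and $a=-1$ on $[\frac12,1]$.*

*(a) $\|f\|_{\mathcal V_1}=2^{p/2}$. If a combination $h=\sum_\ell\lambda_\ell g_\ell$ of nonnegative products has $\|f-h\|_2\le\frac12$, then $\sum_\ell\|\lambda_\ell g_\ell\|_2\ge 2^{p/2-1}$.*

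*(b) With suitable tie-breaking, the OGA iterates satisfy $\|f-f_N\|_2^2=1-N2^{-p}$ for all $N\le 2^p$.*

Appendix A contains the proof. Part (a) is the usual correlation bound for variation norms (Kůrková, Savický and Hlaváčková, 1998). Part (b) shows that OGA can take $2^p$ steps on a target that, as we show below, needs only $p+1$ positive products.

## 4 Setting

Let $(\mathcal X_j,\mu_j)$, $j\in[p]$, be probability spaces. Unless stated otherwise, features are independent with law $\mu=\bigotimes_j\mu_j$. Exact representations are identities at every point of $\prod_j\mathcal X_j$. We put $\mathcal F_0=\{0\}$.

For real features, allowing factors to vanish or restricting them to step functions changes none of the infimal $L^s$ errors below, by density. Our constructions have coefficients of alternating sign. Their $N$ products therefore fit into $\lceil N/2\rceil$ TSL stages, even if one requires $\lambda_\pm^{(\ell)}\ge0$.

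For a univariate function with $\|a\|_s=1$, define its *minority mass*

$$
q_s(a)=\min\Big\{\int_{a>0}|a|^s\,d\mu_j,\ \int_{a<0}|a|^s\,d\mu_j\Big\}\in[0,\tfrac12].
$$

We call $a$ *balanced* if $q_2(a)=\frac12$. Odd functions of a symmetric feature are balanced.

## 5 Theoretical Analysis

### 5.1 A Single Signed Product

**Theorem 5.1 (Exact Error).** *Let $1\le s<\infty$, $N\ge0$ and $f(\mathbf x)=\prod_{j=1}^pa_j(x_j)$.*

*(a) Suppose $\|a_j\|_{L^s(\mu_j)}=1$, and let $B_j\sim\mathrm{Bernoulli}(q_s(a_j))$ be independent. Then*

$$
\inf_{h\in\mathcal F_N}\|f-h\|_{L^s(\mu)}^s=\Pr(B_1+\dots+B_p\ge N).
$$

*(b) For every feature distribution $P$, independent or not, with $f\in L^s(P)$,*

$$
\inf_{h\in\mathcal F_N}\|f-h\|_{L^s(P)}^s\le\Pr\big(\mathrm{Bin}(p,\tfrac12)\ge N\big)\,\|f\|^s_{L^s(P)} .
$$

Appendix B contains the proof. For the lower bound, we compare two slices on which $a_1$ has opposite signs. A convex combination of them cancels one product, so on one of the two sign classes the model does no better than a model with $N-1$ products. This yields Pascal's recursion. For the upper bound, we let $N$ products coalesce so that they fit $f$ wherever fewer than $N$ factors take their minority sign.

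For balanced factors, the squared error falls from near one to near zero in a window of width $O(\sqrt p)$ around $N=p/2$. By (b), this is the worst case over all products and all distributions. On the cube, (a) gives the optimal mean squared error for parity among one-hidden-layer networks $\sum_{\ell\le N}\lambda_\ell e^{\langle w_\ell,x\rangle}$.

### 5.2 Exact Representation and Identifiability

Call $f$ a *pure interaction* if $\int f\,d\mu_j\equiv0$ for every $j$. Let $\rho_j(f)$ be the dimension of the span of the slices $f(x_1,\dots,x_j,\cdot)$.

**Proposition 5.2 (Exact Count).** *Let $p\ge2$.*

*(a) Every $f=\sum_{i=1}^r\prod_{j=1}^p a_{ij}(x_j)$ with bounded factors lies in $\mathcal F_{(p-1)r+2}$.*

*(b) If a nonzero pure interaction $f$ lies in $\mathcal F_N$, then $N\ge2+\sum_{j=1}^{p-1}\rho_j(f)$.*

*(c) The count in (a) is minimal whenever all $a_{ij}$ are nonzero and centered, and each of the families $(a_{i1})_i$ and $(a_{ip})_i$ is linearly independent.*

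TSL is read through its backbones $(\hat m_{+,j}\hat m_{-,j})^{1/2}$ and tilts $\frac12\log(\hat m_{+,j}/\hat m_{-,j})$. The construction for (a) shows that the target need not determine these curves.

**Corollary 5.3.** *Let $f$ be as in Proposition 5.2(c). Let $u_1,\dots,u_p$ be any measurable functions bounded between two positive constants. For every $\varepsilon>0$, $f$ has a shortest positive representation with $\|g_{\ell j}-u_j\|_\infty<\varepsilon$ for all $\ell$ and $j$.*

Both statements are proved in Appendix C. All backbones can thus be placed near prescribed curves, with all per-feature tilts near zero. Liu and Hiabu trace non-identifiability to scaling and permutation, non-rectangular support, and noise. The ambiguity here has a fourth source, which is positivity itself. If $p\ge3$ and the factors are linearly independent in every coordinate, the shortest signed representation is unique by Kruskal's theorem.

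### 5.3 Approximation of Sums

The exact count does not determine the cost of approximation, because different components can share positive products in the limit.

**Proposition 5.4 (Sharing).** *Let $p\ge2$ and*

$$
f(\mathbf x)=\sum_{i=1}^r u_i(x_1)\,v_i(x_p)\prod_{j=2}^{p-1}a_j(x_j),
$$

*with bounded factors. Then $f$ is a uniform limit of elements of $\mathcal F_{p+r}$.*

Appendix D contains the proof. These targets can satisfy Proposition 5.2(c), and they then need $(p-1)r+2$ products for exact representation. So Theorem 5.1 cannot simply be summed over components. Our second main result shows that orthonormality limits the gain from sharing to a constant factor.

**Theorem 5.5 (Eckart–Young for Positive Products).** *Let $p\ge2$. For each $j$, let $a_{1j},\dots,a_{rj}$ be orthonormal in $L^2(\mu_j)$, with $q_2(a_{ij})\ge q>0$. For $\sigma_1\ge\dots\ge\sigma_r>0$, put*

$$
f=\sum_{i=1}^r\sigma_i\prod_{j=1}^pa_{ij},\qquad \tau(k)=\sum_{i>k}\sigma_i^2 .
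$$

*Then for every $N\ge2$,*

$$
\tau\Big(\Big\lceil\frac{10N}{q(p-1)}\Big\rceil\Big)\ \le\ \inf_{h\in\mathcal F_N}\|f-h\|_2^2\ \le\ \tau\Big(\Big\lfloor\frac{N-2}{p-1}\Big\rfloor\Big).
$$

*If the $\sigma_i$ are equal, the relative squared error is at least $1-\dfrac{10N}{q(p-1)r}$.*

With $N$ signed products the optimal squared error is $\tau(N)$, by the Eckart–Young theorem applied to one unfolding. For balanced factors, positivity therefore divides the effective rank by a factor of order $p$. The factors $a_{ij}(x)=\sqrt2\sin(2\pi ix)$ on $[0,1]$ give smooth examples that are anchored at zero, as in the class studied by Liu and Hiabu.

Appendix E contains the proof. We put the $N$ products in random order and use each coordinate to project away a run of them. The span of $t$ univariate functions can hold at most $t$ units of the total energy of an orthonormal family, so the runs are long for most components. The product that ends a run is set aside. Only a few are set aside, and Theorem 5.1 handles them on the remaining coordinates.

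## 6 Synthetic Case Study

**Masked interaction.** Liu and Hiabu consider $f=x_1^2x_2(1+x_3)$ with independent $X_1\sim\mathcal N(0,1)$, $X_2\sim\mathcal N(-1,1.5^2)$ and $X_3\sim\mathcal N(-1,0.8^2)$. The three normalized factors have minority masses

$$
0,\qquad \frac{\mathbb E[X_2^2;\,X_2>0]}{\mathbb E[X_2^2]}\approx0.105,\qquad \frac12 .
$$

By Theorem 5.1, the optimal one-stage error is about $5.3\%$ of the variance of $f$, whatever the sample size or optimizer. With two stages the infimum is zero.

**Balanced products.** For $f=x_1\cdots x_p$ with independent symmetric features of finite positive variance, one signed product is exact. Theorem 5.1 gives the following optimal fractions of unexplained variance for TSL.

| | $R=1$ | $R=2$ | $R=4$ |
|---|---|---|---|
| $p=4$ | 0.6875 | 0.0625 | 0 |
| $p=8$ | 0.9648 | 0.6367 | 0.0039 |
| $p=16$ | 0.9997 | 0.9894 | 0.5982 |

At $p=4R-1$ the fraction is exactly one half.

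## 7 Discussion

*Limitations.* The constant in Theorem 5.5 is not sharp. For balanced factors and large $p$, our arguments place the cost per component between roughly $p/6$ and $p/2$ (Remark E.3). The approximation lower bounds assume independent features, although they transfer to any $P\ge c\mu$ with a factor $c$ in the $s$-th power of the error. Proposition 3.1(b) concerns one admissible run of idealized OGA, and makes no claim about the tree-based TSL implementation. None of the results addresses estimation error.

*Future work.* We conjecture that $p/2$ is the correct asymptotic cost per balanced component. By Proposition 3.1(a), accurate short models of parity have exponentially large branches. The optimal error under a joint budget on the number and size of the branches remains open.

## 8 Conclusion

Positivity multiplies the separation rank by at most $p+1$, and for orthonormal balanced factors a loss of order $p$ persists under approximation. For one product the cost is known exactly and depends only on how evenly each factor divides its mass between the two signs. Positive models are therefore economical for products with few sign-changing factors, while a balanced interaction of order $p$ needs about $p/4$ stages.

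## A Proof of Proposition 3.1

Put $I_0=[0,\frac12)$, $I_1=[\frac12,1]$ and $Q_\omega=\prod_jI_{\omega_j}$ for $\omega\in\{0,1\}^p$. Then $f=(-1)^{|\omega|}$ on $Q_\omega$. Let $g=\prod_jg_j$ with $g_j\ge0$ and $\|g_j\|_2=1$. By Cauchy–Schwarz, $c_{jb}=\sqrt2\int_{I_b}g_j$ lies in $[0,1]$. For $K\subseteq\{0,1\}^p$,

$$
\Big\langle f\sum_{\omega\in K}\mathbf 1_{Q_\omega},\,g\Big\rangle=2^{-p/2}S_K,\qquad S_K=\sum_{\omega\in K}(-1)^{|\omega|}\prod_jc_{j\omega_j}.
$$

We claim that $|S_K|\le1$ for all $c_{jb}\in[0,1]$ whenever $K$ is an initial or final segment in lexicographic order. We use induction on $p$, the case $p=0$ being trivial. Complementing all bits exchanges the two kinds of segment, so assume that $K$ is final.

If $K=\{1\}\times K'$, then $S_K=-c_{11}S_{K'}$ and the claim follows. Otherwise $K=(\{0\}\times K')\cup(\{1\}\times\{0,1\}^{p-1})$ with $K'$ final. Then $S_K=c_{10}y-c_{11}z$, where $y=S_{K'}$ and $z=S_{\{0,1\}^{p-1}}$. By induction, $|y|$, $|z|$ and $|z-y|$ are at most one, the last because the complement of $K'$ is initial. The number $S_K$ is a convex combination of $0$, $y$, $-z$ and $y-z$. This proves the claim.

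*(a)* Taking $K=\{0,1\}^p$ gives $|\langle f,g\rangle|\le2^{-p/2}\|g\|_2$ for every nonnegative product $g$. Pairing an expansion with $f$ gives both lower bounds, since $\langle f,f\rangle=1$ and $\langle f,h\rangle\ge\frac12$. The expansion in the atoms $2^{p/2}\mathbf 1_{Q_\omega}$ has $\sum|\lambda_\ell|=2^{p/2}$.

*(b)* Suppose the first $N$ of these atoms in lexicographic order have been selected. The residual is $f$ restricted to the remaining cells. By the claim, no atom has absolute correlation above $2^{-p/2}$ with it, and the next cell attains this value. Selecting the cells in order is thus a run of OGA, and it has the stated error. ∎

## B Proof of Theorem 5.1

**Lower bound.** We use induction on $p$. For $p=0$ the target is the constant $1$. The optimal error is $1$ if $N=0$ and $0$ otherwise, as asserted. The case $N=0$ is trivial for every $p$.

Let $p,N\ge1$. Write $f=a_1f'$ and $h=\sum_{\ell=1}^N\lambda_\ell g_{\ell1}G_\ell$, where $f'$ and $G_\ell$ are the products over $j\ge2$. Put $\beta(k)=\Pr(B_2+\dots+B_p\ge k)$. Whenever $a_1(x)\ne0$, define

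$$
h_x=\frac{h(x,\cdot)}{a_1(x)},\qquad D(x)=\|f'-h_x\|_s^s .
$$

By induction, $D(x)\ge\beta(N)$.

Suppose $a_1(x)>0>a_1(y)$. The coefficients of $G_1$ in $h_x$ and $h_y$ are $\lambda_1g_{11}(x)/a_1(x)$ and $\lambda_1g_{11}(y)/a_1(y)$. Since $g_{11}>0$, their product is at most zero. Some convex combination of $h_x$ and $h_y$ therefore lies in $\mathcal F_{N-1}$. Induction and convexity give

$$
\max\{D(x),D(y)\}\ge\beta(N-1).
$$

This holds for every such pair. Hence $D\ge\beta(N-1)$ on all of $\{a_1>0\}$ or on all of $\{a_1<0\}$. Each of these sets has $|a_1|^sd\mu_1$-mass at least $q=q_s(a_1)$. Since $\beta(N-1)\ge\beta(N)$,

$$
\|f-h\|_s^s\ge\int_{a_1\neq0}|a_1|^sD\,d\mu_1\ge q\beta(N-1)+(1-q)\beta(N)=\Pr\Big(\sum_{j=1}^pB_j\ge N\Big).
$$

**Upper bounds.** Let $P$ be any distribution with $f\in L^s(P)$, and let $N\ge1$. Fix $\epsilon\in\{\pm1\}^p$ and put $w(\mathbf x)=\#\{j:\epsilon_ja_j(x_j)<0\}$. Then $f=(\prod_j\epsilon_j)|f|(-1)^w$. For $t>0$,

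$$
|f|\,t^w=\prod_j\big((\epsilon_ja_j)^++t\,(\epsilon_ja_j)^-\big)
$$

is a nonnegative product. It is an $L^s(P)$ limit of bounded positive products: first truncate the factors, and then add a small constant to each.

Take nodes $t_\ell=\ell\delta$ for $\ell\in[N]$, and the Lagrange coefficients

$$
\lambda_\ell=\prod_{k\ne\ell}\frac{-1-t_k}{t_\ell-t_k},
$$

which alternate in sign. The sum $\sum_\ell\lambda_\ell t_\ell^w$ is the value at $t=-1$ of the remainder of $t^w$ modulo $\prod_\ell(t-t_\ell)$. The coefficients of this remainder are polynomials in $\delta$. As $\delta\to0$, it therefore tends to the remainder modulo $t^N$, and the sum tends to $(-1)^w\mathbf 1\{w<N\}$. Since $w$ takes finitely many values,

$$
\inf_{h\in\mathcal F_N}\|f-h\|^s_{L^s(P)}\le\int|f|^s\,\mathbf 1\{w\ge N\}\,dP. \tag{1}
$$

For (a), choose $\epsilon_j$ so that $\{\epsilon_ja_j<0\}$ carries the minority mass. Under the product measure $|f|^sd\mu$, the variable $w$ has the law of $\sum_jB_j$.

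For (b), average (1) over uniformly random $\epsilon$. At every point with $f(\mathbf x)\ne0$, the variable $w(\mathbf x)$ is then $\mathrm{Bin}(p,\frac12)$. ∎

## C Proofs of Proposition 5.2 and Corollary 5.3

**Part (a).** We chain $r$ finite differences so that neighbouring endpoints cancel. Fix $u_1,\dots,u_p$ as in Corollary 5.3, for example $u_j\equiv1$. For $\delta>0$ and $\eta_i=(-1)^{(p-1)i}$, put

$$
v_{i1}=\delta\eta_ia_{i1},\qquad v_{ij}=\delta a_{ij}\quad(j\ge2),\qquad
G_{i,k}=\prod_{j=1}^p\Big(u_j+p\sum_{i'<i}v_{i'j}+kv_{ij}\Big).
$$

As a polynomial in $k$, $G_{i,k}$ has degree at most $p$, and the coefficient of $k^p$ is $\prod_jv_{ij}$. Taking $p$-th differences and summing over $i$ gives

$$
p!\,\delta^pf=\sum_{i=1}^r\eta_i\sum_{k=0}^p(-1)^{p-k}\binom pkG_{i,k}.
$$

For $i<r$ we have $G_{i,p}=G_{i+1,0}$, with total coefficient $\eta_i+(-1)^p\eta_{i+1}=0$. The remaining terms are $G_{1,0}$, the $G_{i,k}$ with $1\le k\le p-1$, and $G_{r,p}$. There are $(p-1)r+2$ of them, and their signs alternate in lexicographic order of $(i,k)$. As $\delta\to0$, every $j$-th factor tends uniformly to $u_j$, so all factors are positive for small $\delta$. This proves (a), and together with (c) it proves Corollary 5.3.

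**Part (b).** Write $f=\sum_{\ell=1}^N\lambda_\ell\prod_jg_{\ell j}$, scaled so that $\int g_{\ell j}\,d\mu_j=1$. Let $V_j\subseteq\mathbb R^N$ be the span of the vectors

$$
\Gamma_j(x_1,\dots,x_j)=\Big(\prod_{k\le j}g_{\ell k}(x_k)\Big)_{\ell\in[N]},
$$

where $\Gamma_0=(1,\dots,1)$. Integrating $\Gamma_j$ over $x_j$ gives $\Gamma_{j-1}$, so $V_{j-1}\subseteq V_j$.

Define a linear map by $L_jv=\sum_\ell\lambda_\ell v_\ell\prod_{k>j}g_{\ell k}$. It sends $\Gamma_j(x_1,\dots,x_j)$ to $f(x_1,\dots,x_j,\cdot)$. Hence $\dim L_jV_j=\rho_j(f)$, where $\rho_p(f)=1$. It sends $\Gamma_{j-1}$ to $\int f\,d\mu_j=0$. Therefore $\dim V_j\ge\dim V_{j-1}+\rho_j(f)$, and

$$
N\ge\dim V_p\ge1+\sum_{j=1}^p\rho_j(f)=2+\sum_{j=1}^{p-1}\rho_j(f).
$$

**Part (c).** Centered factors make $f$ a pure interaction. For $1\le j<p$, the $r$ functions $\prod_{k\le j}a_{ik}$ are linearly independent, because their first factors are independent and the others are nonzero. The same holds for $\prod_{k>j}a_{ik}$. Thus $\rho_j(f)=r$, and (b) applies. ∎

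## D Proof of Proposition 5.4

Choose $0<s_1<\dots<s_{p+r}<1$ so small that $1+s_\ell a_j>0$ for all $\ell$ and $j$. For $L\ge1$, put $t_i=iL$ for $i\in[r]$. Let $\Lambda_1,\dots,\Lambda_r$ be the Lagrange basis polynomials for the nodes $t_i$, and set

$$
Z(t)=\prod_i(1-t/t_i),\qquad \omega(t)=\prod_\ell(t-s_\ell)\prod_i(t-t_i).
$$

Define

$$
U(t)=Z(t)+\delta\sum_i\Lambda_i(t)\,\omega'(t_i)\,t_i^{2-p}u_i,\qquad V(t)=Z(t)+\delta\sum_i\Lambda_i(t)\,v_i,
$$

and $\gamma(t)=U(t)V(t)\prod_{j=2}^{p-1}(1+ta_j)$. Since $Z(s_\ell)>0$, each $\gamma(s_\ell)$ is a positive product when $\delta=\delta(L)>0$ is small enough.

The polynomial $\gamma$ has degree at most $2r+p-2$ in $t$, while $\omega$ has $2r+p$ distinct roots. The divided difference $\sum_{\omega(z)=0}\gamma(z)/\omega'(z)$ therefore vanishes. Separating the two kinds of node gives

$$
\sum_{i=1}^ru_iv_i\prod_{j=2}^{p-1}\Big(a_j+\frac1{t_i}\Big)=-\delta^{-2}\sum_{\ell=1}^{p+r}\frac{\gamma(s_\ell)}{\omega'(s_\ell)}\in\mathcal F_{p+r}.
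$$

The left side tends uniformly to $f$ as $L\to\infty$. ∎

## E Proof of Theorem 5.5

### E.1 Deleting Products along One Coordinate

The first lemma is a Hilbert-space form of the substitution method for tensor rank. It can also be read as a measurement that excludes states, in the sense of Bandyopadhyay et al. (2014).

**Lemma E.1.** *Let $H,H'$ be Hilbert spaces and $A$ a finite set. Let $a,u_\ell\in H$ and $b,v_\ell\in H'$ for $\ell\in A$, with $\|a\|=1$. For $C\subseteq A$, let $\phi(C)$ be the squared norm of the projection of $a$ onto $\operatorname{span}\{u_\ell:\ell\in C\}$. Let $d(C)$ be the squared distance from $b$ to $\operatorname{span}\{v_\ell:\ell\in C\}$. Given $\emptyset=C_0\subseteq\dots\subseteq C_k\subseteq A$, put $\phi_t=\phi(C_t)$ and $\phi_{k+1}=1$. Then*

$$
\operatorname{dist}^2\big(a\otimes b,\ \operatorname{span}\{u_\ell\otimes v_\ell:\ell\in A\}\big)\ge\sum_{t=0}^k(\phi_{t+1}-\phi_t)\,d(A\setminus C_t).
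$$

*Proof.* Let $\Pi_t$ project onto $\operatorname{span}\{u_\ell:\ell\in C_t\}$, and let $\Pi_{k+1}$ be the identity. The vectors $z_t=(\Pi_{t+1}-\Pi_t)a$ are pairwise orthogonal. They satisfy $\langle z_t,a\rangle=\|z_t\|^2=\phi_{t+1}-\phi_t$, and $z_t\perp u_\ell$ for $\ell\in C_t$.

For $z_t\neq0$, pair the first factor of $a\otimes b-\sum_\ell\lambda_\ell u_\ell\otimes v_\ell$ with $z_t/\|z_t\|$. The result is $\|z_t\|b$ minus a combination of the $v_\ell$ with $\ell\notin C_t$. Its squared norm is at least $\|z_t\|^2d(A\setminus C_t)$. Bessel's inequality completes the proof. ∎

### E.2 Energy Captured by a Span of Positive Products

**Lemma E.2.** *Consider $n\ge1$ coordinates, with $a_{ij}$ as in Theorem 5.5, and put $f_i=\prod_{j=1}^na_{ij}$. Let $\Pi$ project onto the span of $N\ge1$ positive products $\prod_{j=1}^ng_{\ell j}$. For $1\le m\le n$ and $Y\sim\mathrm{Bin}(n-m,q)$,*

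$$
\sum_{i=1}^r\|\Pi f_i\|^2\le N\Big(\frac2m+\Pr(Y\le m-2)\Big). \tag{2}
$$

*In particular, $\sum_i\|\Pi f_i\|^2\le10N/(qn)$.*

*Proof.* For $C\subseteq[N]$, let $\phi_{ij}(C)$ be the squared norm of the projection of $a_{ij}$ onto $\operatorname{span}\{g_{\ell j}:\ell\in C\}$. It is monotone in $C$. Since the $a_{ij}$ are orthonormal and the projection has trace at most $|C|$,

$$
\sum_i\phi_{ij}(C)\le|C|. \tag{3}
$$

**Step 1: a random deletion process.** Let $\xi$ be a uniformly random ordering of $[N]$, and let $U_1,\dots,U_m$ be uniform on $(0,1)$, all independent. For each $i$ separately, start with the queue $\xi$ and an empty reserve.

In round $j\in[m]$, let $C_t$ be the first $t$ entries of the current queue, for $t$ up to its length. Let $J_{ij}$ be the least $t\ge1$ with $\phi_{ij}(C_t)\ge U_j$, and put $J_{ij}=\infty$ if there is none.

- If $J_{ij}<\infty$, delete the first $J_{ij}-1$ entries and move the next entry to the reserve.
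- If $J_{ij}=\infty$, delete the whole queue.

Let $A_{ij}$ be the union of the queue and the reserve after round $j$, with $A_{i0}=[N]$. Let $d_{ij}(A)$ be the squared distance from $\prod_{k>j}a_{ik}$ to $\operatorname{span}\{\prod_{k>j}g_{\ell k}:\ell\in A\}$.

Given $\xi,U_1,\dots,U_{j-1}$, the set deleted in round $j$ is $C_t$ with probability $\phi_{t+1}-\phi_t$, in the notation of Lemma E.1. That lemma therefore gives $\mathbb E\,d_{i,j-1}(A_{i,j-1})\ge\mathbb E\,d_{ij}(A_{ij})$. We iterate this and apply Theorem 5.1(a) on the last $n-m$ coordinates, whose minority masses are at least $q$. With $Y$ independent of the process,

$$
1-\|\Pi f_i\|^2=d_{i0}([N])\ge\mathbb E\,d_{im}(A_{im})\ge\Pr\big(Y\ge|A_{im}|\big).
$$

Let $\Omega_i$ be the event that $J_{i1},\dots,J_{im}$ are all finite. Outside $\Omega_i$, the queue ends empty and $|A_{im}|\le m-1$. If $J_{i1}=\infty$, then $A_{im}$ is empty. Hence

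$$
\|\Pi f_i\|^2\le\Pr(\Omega_i)+\Pr(J_{i1}<\infty)\Pr(Y\le m-2).
$$

By (3), $\sum_i\Pr(J_{i1}<\infty)=\sum_i\phi_{i1}([N])\le N$. To prove (2), it remains to show that $W=\sum_i\Pr(\Omega_i)$ is at most $2N/m$.

**Step 2: few components have short runs.** We claim that for every $j\in[m]$ and integer $t\ge0$,

$$
\sum_i\Pr(J_{ij}\le t)\le t. \tag{4}
$$

The queue depends on $i$, so (3) does not apply directly. We use the standard invariance of exchangeable sequences after a stopping time (see Kallenberg, 2005), in the following elementary form.

Fix $i$, and let $T$ be the number of entries that left the queue before round $j$. For fixed $U_1,\dots,U_{j-1}$, the event $T=k$ depends only on the first $k$ entries of $\xi$, because a round inspects only entries that then leave the queue. Condition on $U_1,\dots,U_{j-1}$, on $T$, and on the first $T$ entries of $\xi$. The remaining queue is then uniformly ordered.

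Put $t'=\min(t,N-T)$. The event $J_{ij}\le t$ is the event $U_j\le\phi_{ij}(C_{t'})$. The first $t'$ entries of the queue have the same conditional law as its last $t'$ entries. These last entries lie in the set $K_t$ of the last $\min(t,N)$ entries of $\xi$. By monotonicity,

$$
\Pr(J_{ij}\le t)\le\mathbb E\,\phi_{ij}(K_t).
$$

The set $K_t$ does not depend on $i$. Summing over $i$ and using (3) proves (4).

**Step 3: counting.** On $\Omega_i$, round $j$ removes $J_{ij}$ entries from the queue, so $\sum_jJ_{ij}\le N$. By (4),

$$
NW\ge\sum_{j=1}^m\sum_i\mathbb E\big[J_{ij};\,\Omega_i\big]
=\sum_{j=1}^m\sum_{t\ge0}\sum_i\Pr\big(\Omega_i\cap\{J_{ij}>t\}\big)
\ge m\sum_{t\ge0}(W-t)_+\ge\frac{mW^2}2 .
$$

Thus $W\le2N/m$, which proves (2).

**Step 4: the constant.** Take $m=\lceil qn/3\rceil$, so that $2/m\le6/(qn)$. Since $q\le\frac12$, we have $m<n/6+1$, and so $\mathbb EY\ge5qn/6-\frac12$. Also $m-2<qn/3-1$. Hence $\mathbb EY-(m-2)>qn/2$. As $\operatorname{Var}Y\le qn$, Chebyshev's inequality gives $\Pr(Y\le m-2)\le4/(qn)$. ∎

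### E.3 Completion of the Proof

Let $h=\sum_{\ell=1}^N\lambda_\ell\prod_{j=1}^pg_{\ell j}$. Apply Lemma E.2 to the first $n=p-1$ coordinates. Pairing $f-h$ with $a_{ip}$ in the last coordinate gives $\sigma_if_i-h_i$, where $h_i$ lies in the range of $\Pi$. By Bessel's inequality,

$$
\|f-h\|_2^2\ge\sum_i\|\sigma_if_i-h_i\|_2^2\ge\sum_i\sigma_i^2\big(1-\|\Pi f_i\|^2\big).
$$

The numbers $\|\Pi f_i\|^2$ lie in $[0,1]$ and sum to at most $\kappa=10N/(q(p-1))$. Since the $\sigma_i$ are nonincreasing, the right side is at least $\tau(\lceil\kappa\rceil)$. For equal weights it is at least $(1-\kappa/r)\|f\|_2^2$.

For the upper bound, let $k=\min\{r,\lfloor(N-2)/(p-1)\rfloor\}$. Keep the first $k$ terms of $f$ and truncate their factors to make them bounded. The result lies in $\mathcal F_N$ by Proposition 5.2(a). As the truncation level grows, its squared error tends to $\tau(k)$. ∎

**Remark E.3.** For balanced factors, take $m=\lfloor\theta n\rfloor$ in (2) with fixed $\theta<\frac13$. The binomial tail is then exponentially small by Hoeffding's inequality. Letting $\theta\uparrow\frac13$ shows that $\kappa$ may be replaced by $(6+o(1))N/p$ as $p\to\infty$, uniformly in $N$ and $r$. Conversely, for fixed $k$ and $\varepsilon>0$, Theorem 5.1 fits the first $k$ components with $(\frac12+\varepsilon)pk$ products and vanishing relative error.
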